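\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tO}{\tilde O}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Tensor Power Method Dynamics over Stretched-Exponential Time:\\ Failure from Random Initialization in the Overcomplete Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze tensor power iteration from a random start for a number of steps that is stretched-exponential in the dimension $d$. For a third order tensor of rank $k$ with independent Gaussian factors, we prove that no polynomial number of iterations and restarts finds a component once $k\ge d\operatorname{polylog}d$. At rank $d^{1+\epsilon}$ the method fails for $\exp(d^{\Omega(\epsilon)})$ steps. We prove the corresponding bound for tensor PCA of every order $p\ge3$ with i.i.d.\ noise. It places the polynomial-time threshold of power iteration at signal strength $d^{(p-2)/2}$, up to logarithmic factors. Earlier lower bounds covered polynomially many steps, because they relied on randomness in the tensor that the iteration had not yet used. Our results concern the exact iteration, with no added noise. We show that the iteration is chaotic, and use this to draw fresh randomness from the initial point long after the whole tensor has been revealed.
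\end{abstract}

\section{Introduction}
A CP decomposition writes a tensor $T\in\R^{d\times d\times d}$ as
\begin{equation}\label{eq:T}
T=\sum_{i\in[k]}\lambda_i\,a_i\otimes b_i\otimes c_i,\qquad \lambda_i\in\R,\quad a_i,b_i,c_i\in\R^d .
\end{equation}
It is called \emph{overcomplete} when $k>d$. The simplest way to search for a component is \emph{tensor power iteration}, which updates a triple of unit vectors $x_t=(x_t^a,x_t^b,x_t^c)$ by
\begin{equation}\label{eq:power}
x^a_{t+1}=\frac{T(I,x_t^b,x_t^c)}{\|T(I,x_t^b,x_t^c)\|},\quad
x^b_{t+1}=\frac{T(x_t^a,I,x_t^c)}{\|T(x_t^a,I,x_t^c)\|},\quad
x^c_{t+1}=\frac{T(x_t^a,x_t^b,I)}{\|T(x_t^a,x_t^b,I)\|}.
\end{equation}
Here $T(I,u,v)=\sum_i\lambda_i\ip{b_i,u}\ip{c_i,v}a_i$, and similarly for the other modes.

Anandkumar, Ge and Janzamin \cite{AGJ} studied this method for random components and $k=o(d^{1.5})$. Their guarantee, stated for symmetric tensors and extended in a remark to \eqref{eq:power}, is that a start with correlation $d^{\epsilon}\sqrt k/d$ approaches a component in $O(\log\log d)$ steps. A random start has correlation about $1/\sqrt d$, which is too small by a factor of at least $\sqrt{k/d}$. Can the iteration close this gap if it is given more time? For symmetric overcomplete models, Wu and Zhou \cite{WZ1} showed that polynomially many steps are necessary, while their experiments suggested that the method does eventually succeed over a broad range of parameters.

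The known tools cannot decide whether polynomial time suffices. They condition on the past iterates and use the randomness left in the factors, and after $d$ steps none is left. From then on one faces a fixed deterministic map. A component can be an attractor of this map, and one has to show that a very long orbit never enters its basin.

\subsection{Summary of results}
We measure overcompleteness by
\[
\kappa:=\min\Big\{d,\ \frac{\sum_i\lambda_i^2}{d\,\max_i\lambda_i^2}\Big\}.
\]
For equal weights and $k\le d^2$ this is $k/d$.

\begin{theorem}[Long-time dynamics of tensor power iteration]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $T$ be as in \eqref{eq:T}, with fixed nonzero weights and with all $a_i,b_i,c_i$ drawn independently from $\mathcal N(0,I_d/d)$. Let $d\ge C$ and
\[
(\log k)^C\le L\le\kappa^{1/C}.
\]
Run \eqref{eq:power} from three independent uniformly random unit vectors. With probability at least $1-e^{-L}$,
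\[
\max_{t\le e^{L}}\ \max_{i\in[k]}\ \max\big\{|\ip{a_i,x_t^a}|,\ |\ip{b_i,x_t^b}|,\ |\ip{c_i,x_t^c}|\big\}\le\frac{L^C}{\sqrt d}.
\]
\end{theorem}

In this range, $N$ iterations reach correlation at most $\operatorname{polylog}(N)/\sqrt d$. Up to the power of the logarithm, $N$ random guesses do as well. The proof also shows that the iteration does not settle at a spurious point during this time: consecutive iterates stay far apart.

A stretched exponential is the natural form of the bound, since one of $\exp(O(d^{2\epsilon}k/d))$ random starts meets the initialization condition of \cite{AGJ}. We have not optimized $C$. The same method gives a nearly sharp result for tensor PCA (Theorem~\ref{thm:pca}).

Theorem~\ref{thm:main} concerns independent factors and the simultaneous update \eqref{eq:power}. It does not cover alternating least squares, which updates the modes one after another, or the one-vector iteration on $\sum_i a_i^{\otimes3}$.

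\subsection{Related work}
\paragraph{Overcomplete tensor decomposition:}
Local convergence of \eqref{eq:power} was studied in \cite{AGJ0}. Random symmetric tensors can be decomposed in polynomial time up to rank $d^{1.5}/\operatorname{polylog}d$ by sum-of-squares and spectral methods \cite{MSS,DDLST}. Wein \cite{Wein} gave low-degree evidence of hardness above that rank; see \cite{BST} for algorithms in that regime. Our bound starts at nearly linear rank, where no computational hardness is expected, so its proof has to use the dynamics. The closest earlier result is the polynomial lower bound of \cite{WZ1}.

\paragraph{Tensor PCA:}
Richard and Montanari \cite{RM} conjectured that randomly initialized power iteration has threshold $d^{(p-2)/2}$. Huang, Huang, Yang and Cheng \cite{HHYC} and Wu and Zhou \cite{WZ2} proved success at this scale, and \cite{WZ2} follows the dynamics for a number of steps that is a fixed power of $d$. Experiments have suggested that longer runs might do much better \cite{OTR}. For Langevin dynamics, Ben Arous, Gheissari and Jagannath \cite{BGJ} obtained stretched-exponential lower bounds from a start drawn from a restricted Gibbs measure. Power iteration has no explicit invariant measure to play that role.

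\paragraph{Techniques:}
Gaussian conditioning comes from \cite{Bolt,BM} and was applied to power iteration in \cite{AGJ,WZ1}. Chaos in large random dynamical systems was predicted by mean-field methods in \cite{SCS}. Following short curves and cutting them as they expand is a standard method in smooth dynamics \cite{Viana,CD}. To treat all curves at once, we adapt the presampling and multi-instance arguments that handle oracle-dependent advice in cryptography \cite{Unruh,CGLQ}.

\subsection{Notation and tensor preliminaries}
We write $*$ for the entrywise product and $P_V$ for orthogonal projection onto $V$. A formula without a mode superscript holds in each mode. A formula written for $(a,b,c)$ holds for every permutation of the modes.

Rescale so that $\|\lambda\|=1$. Then $|\lambda_i|\le(\kappa d)^{-1/2}$. Put $G^a=\sqrt d\,[a_1\cdots a_k]$, and define $G^b,G^c$ likewise. The update \eqref{eq:power} is $x_{t+1}=\Phi(x_t)$, where
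\[
y=G^\top x,\qquad w^a=\lambda*y^b*y^c,\qquad F(x)=Gw/\sqrt d,\qquad \Phi(x)=F(x)/\|F(x)\|.
\]
Along an orbit we write $y_t,w_t$. Let $\ell=\log k$. The symbols $\tO$ and $\lesssim$ hide factors $\ell^{O(1)}$, and $C$ denotes a constant that may change from line to line. We take $L$ to be an integer and use the following parameters.
\begin{center}
\begin{tabular}{|l|l|}\hline
$n=L^4$ & length of a time window\\
$K=L^{300}$ & failure exponent for a single orbit\\
$R=\lceil4dL^{11}/K\rceil,\quad D=5nR$ & number of exposed pairs of orbits, and their dimension\\
$\delta=L^{-3},\ \beta=\delta^{10},\ \eta=L^{-61},\ \zeta=L^{-130}$ & error levels\\
$\Lambda=k^{C},\quad\rho=\Lambda^{-20L-3}$ & Lipschitz constant, and size of a curve\\\hline
\end{tabular}
\end{center}
With a large enough constant in Theorem~\ref{thm:main}, every $\tO(1)$ below is at most $L^{0.1}$, and every term of the form $L^{O(1)}/\sqrt\kappa$ is at most $\zeta^4$.

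\section{Consequences for learning latent variable models}
\subsection{Multiview mixture model}
A hidden state $h\in[k]$ equals $i$ with probability $\lambda_i$. Given $h$, three views $z_1,z_2,z_3$ are independent, with means $a_h,b_h,c_h$. The moment $\E[z_1\otimes z_2\otimes z_3]$ is then the tensor \eqref{eq:T}.

\begin{corollary}[Learning from the exact moment tensor]
Suppose that the means are independent $\mathcal N(0,I_d/d)$ vectors, $\lambda_{\max}/\lambda_{\min}=O(1)$ and $k\le d^{O(1)}$. Run \eqref{eq:power} for $N$ steps from each of $N$ random starts. There are absolute constants $C,c>0$ such that, with probability $1-o(1)$, every iterate has correlation $o(1)$ with every mean in either of the following cases:
\begin{itemize}[itemsep=0pt]
\item $k\ge d(\log d)^C$ and $N\le d^{\log d}$;
\item $k\ge d^{1+\epsilon}$ for a fixed $\epsilon\in(0,1]$, and $N\le\exp(d^{c\epsilon})$.
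\end{itemize}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $L=2\log^2d$ or $L=2d^{c\epsilon}$, and take a union bound over the starts.
\end{proof}
Thus the informative initialization that \cite{AGJ} obtains from data samples cannot be replaced by polynomially more iterations or random restarts.

\subsection{Spiked tensor model}
\begin{theorem}[Tensor PCA]\label{thm:pca}
Fix $p\ge3$ and a unit vector $v\in\R^d$. Let $Y=\mu\,v^{\otimes p}+G/\sqrt d$, where $G$ has i.i.d.\ standard Gaussian entries. Iterate $x\leftarrow Y(I,x,\dots,x)/\|Y(I,x,\dots,x)\|$ from a uniformly random unit vector. There is $C=C(p)$ such that, if $d\ge C$,
\[
(\log d)^C\le L\le d^{1/C}\qquad\text{and}\qquad 0\le\mu\le d^{(p-2)/2}/L^C,
\]
then with probability at least $1-e^{-L}$ we have $|\ip{v,x_t}|\le L^C/\sqrt d$ for all $t\le e^L$.
\end{theorem}
Together with the positive results of \cite{HHYC,WZ2}, this shows that the polynomial-time threshold of power iteration in this model is $d^{(p-2)/2}$, up to logarithmic factors. Tensor unfolding succeeds already near $d^{(p-2)/4}$.

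\section{Proof Outline}
We place the start at a uniformly random point of a very short curve. The iteration stretches the curve, and we cut the image into short curves again. Given the piece that contains the iterate, its parameter on that piece is still uniform. This randomness never runs out.

The later curves depend on $T$ in a way we cannot describe, so we need a statement about all curves at once. A curve is specified by about $dL^{11}$ bits. A single orbit fails with probability about $e^{-K}$, which is far too large for a union bound. We therefore show that $R$ pairs of orbits on one curve cannot all fail. This requires a short-time analysis that remains valid after conditioning on $D=d/L^{O(1)}$ arbitrary directions.

\subsection{Conditional distributions}\label{sec:hist}
A \emph{history} consists, in each mode, of subspaces $V\subseteq\R^d$ and $W\subseteq\R^k$ with $GW\subseteq V$, together with the value of $P_VG$. It is built from $V=W=\{0\}$ by two operations. Their inputs are functions of what has already been revealed.
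\begin{itemize}[itemsep=0pt]
\item \emph{Open} $x$: let $v$ be the unit vector along $P_{V^\perp}x$. Reveal $G^\top v$ and add $v$ to $V$.
\item \emph{Apply} $w$: let $\omega$ be the unit vector along $P_{W^\perp}w$. Reveal $P_{V^\perp}G\omega=\chi v$, where $\chi\ge 0$ and $\|v\|=1$. Then reveal $G^\top v$, and add $\omega$ to $W$ and $v$ to $V$.
\end{itemize}
Nothing is done if $x\in V$ or $w\in W$. Orthogonal projections of a standard Gaussian matrix are independent. By induction, given the history, $G$ is therefore distributed as $P_VG+P_{V^\perp}\tilde GP_{W^\perp}$, where $\tilde G$ is an independent copy. Each operation yields
\begin{equation}\label{eq:row}
G^\top v=\chi\omega+P_{W^\perp}g .
\end{equation}
Here $W$ is the updated space, $g\sim\mathcal N(0,I_k)$ is independent of the past, and $\chi^2$ is chi-squared with $d-\dim V$ degrees of freedom, for the old $V$. The term $\chi\omega$ is absent when a vector is opened.

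To \emph{expose} an orbit, open $x_0$ and apply $w_0,w_1,\dots$ in turn. Write
\[
V_t=V+\spn(x_s:s<t),\qquad W_t=W+\spn(w_s:s<t),\qquad p_t^a=\|P_{V_t^a}x_t^a\|,
\]
and let $p_t$ be the maximum over the modes. The history at time $t$ is $(V_{t+1},W_t)$. We write $v_t,\omega_t,\chi_t,g_t$ for the data of the operation that produces $x_t$.

\subsection{Analysis of two orbits}
For $\vartheta\in\{\frac12,1,2\}$, call an orbit \emph{$\vartheta$-typical at time $t$} if, in each mode,
\[
\big|\|F(x_t)\|-1\big|\le\vartheta\eta,\qquad\|y_t\|_\infty\le\vartheta K,\qquad\dist\big(x_t,\spn(x_s:s<t)\big)\ge\frac1{4\vartheta}.
\]
An orbit is stopped if it reaches $F=0$, and is not typical from then on.

Appendix~\ref{app:reg} defines what it means for $G$ to be \emph{regular on} $V$. This property depends only on $P_VG$ and passes to subspaces. It holds for $V=\R^d$ with probability $1-e^{-d}$, in which case we call $G$ regular. A regular $G$ has $\|G\|\le k$. Consequently, around any point where $\|F\|\ge\frac12$ in each mode, $\Phi=F/\sqrt{F^\top F}$ extends holomorphically to a complex ball of radius $1/\Lambda$. The maps $\Phi,F,y,w$ are $\Lambda$-Lipschitz on that ball.

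\begin{proposition}[Two orbits under an arbitrary history]\label{prop:two}
Fix a history $(V,W)$ of dimension at most $D$ and two starts $x_0,x_0'$. Put $\Delta_t=\|x_t-x_t'\|$, the norm being taken over all three modes. Outside an event of conditional probability $e^{-K/2}$, the following holds. Suppose that $G$ is regular on the span of $V$ and the two orbits up to time $2n+1$. Suppose also that either
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item both orbits are $2$-typical up to time $n$ and satisfy $\dist(w^a_{L^2},W^a)\ge\frac14$, and $t_0=n+1$; or
\item the history is empty and $t_0=0$.
\end{enumerate}
Then:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Both orbits are $\frac12$-typical at all times in $[t_0,2n]$.
\item If $t_0\le t<2n$ and $\Delta_s\le2\Lambda^{-2}$ for all $s\le t$, then $\Delta_{t+1}\ge1.3\,\Delta_t$.
\item If in addition $\Delta_t\ge\Lambda^{-4}$, then $|\ip{w^a_s,w'^a_s}|\le1/(20\sqrt D)$ for $t+L\le s\le2n$.
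\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:aux} and has two main steps. First, a typical orbit that leaves the revealed space even slightly soon becomes almost orthogonal to it. Second, it then forgets the history down to the scale $L^{O(1)}/\sqrt d$.

\subsection{Induction over curves}
A \emph{standard curve} is a holomorphic map $\gamma:\{|z|<2\}\to(\mathbb C^d)^3$ that sends real points to triples of real unit vectors and satisfies
\[
\|\gamma'(z)-\xi\|\le\|\xi\|/2\quad\text{for all $z$, for some $\xi$ with }\rho\le\|\xi\|\le2\rho .
\]
For two orbits, call a time $t$ \emph{close} if $\Delta_s\le\Lambda^{-2}$ for all $s\le t$.

\paragraph{Induction hypothesis:} Let $S\subseteq[-1,1]$. The pair $(\gamma,S)$ satisfies $\mathsf H(N)$ if any two orbits started in $\gamma(S)$ have the following properties.
\begin{enumerate}[itemsep=0pt]
\item \textbf{Typicality:} they are $1$-typical at all times $t\le N$.
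\item \textbf{Expansion:} if $t<N$ is close and $\Delta_t\ge\rho e^{-3L}/2$, then $\Delta_{t+1}\ge1.2\,\Delta_t$.
\item \textbf{Decorrelation:} if $t<N$ is close and $t+1$ is not, then $|\ip{w^a_s,w'^a_s}|\le1/(10\sqrt D)$ for $t+L\le s\le t+L^2$.
\end{enumerate}

\begin{lemma}[Basis of induction]\label{lem:basis}
For a fixed standard curve $\gamma$, the pair $(\gamma,[-1,1])$ satisfies $\mathsf H(n+1)$ with probability at least $1-e^{-L}$.
\end{lemma}

\begin{lemma}[Extension]\label{lem:ext}
With probability at least $1-2e^{-d}$, $G$ is regular and the following holds for every $(\gamma,S)$ satisfying $\mathsf H(n+1)$. After a set of measure at most $e^{-L/2}$ is removed from $S$, the pair satisfies $\mathsf H(n+1+20L)$.
\end{lemma}

\begin{lemma}[Subdivision]\label{lem:sub}
Let $G$ be regular and let $(\gamma,S)$ satisfy $\mathsf H(n+1+20L)$. There are disjoint subintervals $I$ of $[-1,1]$ that cover all but measure $e^{-L/2}$ of $S$ and have the following property. After $I$ is mapped affinely onto $[-1,1]$, the curve $\Phi^{20L}\circ\gamma$ is standard, and with the set $S\cap I$ it satisfies $\mathsf H(n+1)$.
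\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw a uniform triple $(u^a,u^b,u^c)$ and a uniform unit vector $u'\perp u^a$. The curve
\[
\gamma(z)=(u^a\cos\rho z+u'\sin\rho z,\ u^b,\ u^c)
\]
is standard, and $\gamma(\theta)$ is a uniform start when $\theta$ is uniform on $[-1,1]$. Fix $G$ and $\gamma$ in the events of Lemmas~\ref{lem:basis} and~\ref{lem:ext}. Apply Lemmas~\ref{lem:ext} and~\ref{lem:sub} alternately to all current curves.

The curves in one round correspond to disjoint intervals of the original parameter, and all changes of parameter are affine. So each round discards at most a fraction $e^{-L/2}$ of $[-1,1]$. After $\lceil e^{L/5}\rceil$ rounds, every remaining orbit has $\|y_t\|_\infty\le K$ for all $t\le e^{L/5}$. The total probability of failure is at most $e^{-L/5}$. Since $\ip{a_i,x_t^a}=(y_t^a)_i/\sqrt d$, replacing $L$ by $\lceil5L\rceil$ proves the theorem.
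\end{proof}

\section{Conclusion}
From a random start, the power iteration \eqref{eq:power} stops being a polynomial-time method at nearly linear rank. The proof turns a short-time analysis that holds under arbitrary conditioning into a statement about stretched-exponential times. It may apply to other chaotic iterations with random coefficients.

Two problems remain open. We expect the true time scale to be $\exp(\Theta(k/d))$ for $d\log d\ll k\ll d^2$. We also expect alternating least squares and the symmetric overcomplete iteration to behave like ascent methods, so a long-time lower bound for them would need a different source of randomness.

\appendix
\section*{Appendix}
\section{Analysis of Induction Argument}\label{app:ind}
In this section we assume Proposition~\ref{prop:two}.

\paragraph{Rounding:} Let $G$ be regular, and move each of two starts by at most $\Lambda^{-5n}$. As long as an orbit or its rounded version is $2$-typical, and up to time $2n$, the two versions of $x_t,y_t,w_t,F(x_t)$ differ by at most $\Lambda^{-2n}$. The third typicality condition is also stable, because it keeps the least singular value of $[x_0\cdots x_t]$ above $e^{-O(n)}$. This has two consequences.
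\begin{itemize}[itemsep=0pt]
\item If the original orbits are $1$-typical up to time $n$ and have $\dist(w^a_{L^2},W^a)\ge\frac12$, then the rounded ones satisfy (a).
\item If the rounded orbits satisfy (a) or (b), and also (i)--(iii), then the original ones satisfy the conditions of $\mathsf H(n+1+20L)$ at all times $t\ge t_0$. For decorrelation, note that $\Delta_t\ge\Lambda^{-3}$ at the last close time.
\end{itemize}

\subsection{Basis of induction}
Round the parameter to a grid of at most $e^{L^5}$ points. Apply case (b) of Proposition~\ref{prop:two} to all pairs of grid points. The failure probability is at most $e^{2L^5-K/2}+e^{-d}$, which proves Lemma~\ref{lem:basis}.

\subsection{Inductive step}
\begin{proof}[Proof of Lemma~\ref{lem:ext}]
\emph{A union bound over curves.} Truncate the Taylor series of a standard curve at degree $L^5$, round its coefficients and its parameter to precision $e^{-L^5/2}$, and normalize each mode. This moves each $\gamma(\theta)$, $\theta\in[-1,1]$, by at most $\Lambda^{-5n}$. It leaves at most $e^{dL^{11}}$ rounded curves, each with at most $e^{L^5}$ points.

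Fix a rounded curve and a sequence of $R$ pairs of its points. Let $H_0$ be the empty history. Obtain $H_r$ from $H_{r-1}$ by exposing the two orbits of pair $r$ up to time $2n+1$. All these histories have dimension at most $D$. Call pair $r$ a \emph{violation} if $G$ is regular on $H_r$, and the pair satisfies (a) relative to $H_{r-1}$ but fails one of (i)--(iii). This event is determined by $H_r$, and given $H_{r-1}$ it has probability at most $e^{-K/2}$. So the probability that some curve has a sequence of $R$ violations is at most
\[
\exp(dL^{11}+2RL^5-RK/2)\le e^{-d}.
\]
Assume from now on that $G$ is regular and that there is no such sequence.

\emph{A greedy choice.} Let $(\gamma,S)$ satisfy $\mathsf H(n+1)$. Given a history, say that $\theta\in S$ \emph{escapes} if its orbit has $\dist(w^a_{L^2},W^a)\ge\frac12$. Start from the empty history. While two escaping parameters, possibly equal, break $\mathsf H(n+1+20L)$, expose their rounded orbits. By the rounding remarks each such pair is a violation, so the process stops after fewer than $R$ steps. The parameters that escape the final history satisfy $\mathsf H(n+1+20L)$.

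\emph{Few parameters fail to escape.} Take $m$ non-escaping parameters at mutual distance at least $e^{-L}$. Each pair has $\Delta_0\ge\rho e^{-L}/2$, so by expansion its last close time is $O(L\ell)\le L^2-L$. By decorrelation, the corresponding vectors $w^a_{L^2}$ have pairwise inner products at most $1/(10\sqrt D)$ in absolute value. Their norms are $1+O(\zeta)$ by \eqref{eq:quartic}, so each has squared projection at least $0.7$ on $W^a$. If $\Gamma$ is their Gram matrix, then
\[
0.7m\le\sqrt D\,\|\Gamma\|_F\le\sqrt{2mD+m^2/100}.
\]
Hence $m\le5D$. The non-escaping set therefore has measure at most $10De^{-L}\le e^{-L/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
We may assume that $S$ is nonempty. For $20L$ steps the whole complex curve stays within $9\Lambda^{-3}$ of a typical real orbit. So $\tilde\gamma=\Phi^{20L}\circ\gamma$ is holomorphic on $|z|<2$, and time $20L$ is close for all pairs. On $|z|\le3/2$, the derivative $\tilde\gamma'$ is within $\rho/100$ of its Taylor polynomial $Q$ of degree $L^2$.

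Cut $[-1,1]$ into equal intervals of length between $e^{-2L}$ and $2e^{-2L}$. The nonzero coordinates of $Q$ have at most $3dL^2$ roots in total. Discard the intervals within $e^{-L}$ of a root. Also discard those whose intersection with $S$ has diameter at most $e^{-3L}$. The part of $S$ that is lost has measure $O(dL^2e^{-L})\le e^{-L/2}$.

Let $\theta_0$ be the center of a remaining interval, and put $\xi=Q(\theta_0)$. Factoring each coordinate of $Q$ shows that, for $|z-\theta_0|\le10e^{-2L}$,
\begin{equation}\label{eq:straight}
\|\tilde\gamma'(z)-\xi\|\le(\|\xi\|+\rho)/100 .
\end{equation}
The interval contains points $\theta,\theta'\in S$ with $|\theta-\theta'|\ge e^{-3L}$. Expansion gives $\|\tilde\gamma(\theta)-\tilde\gamma(\theta')\|\ge1.2^{20L}\rho|\theta-\theta'|/2$, and so $\|\xi\|\ge\rho e^{3L}$. We can thus cut the interval into equal pieces of half-length $r$ with $\rho\le r\|\xi\|\le2\rho$. By \eqref{eq:straight}, each piece gives a standard curve. It inherits $\mathsf H(n+1)$ by a shift of time.
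\end{proof}

\section{Auxiliary Lemmas for Induction Argument}\label{app:aux}
Besides standard concentration and symmetrization inequalities \cite{BLM}, we use two facts. First, $k\ge d$ real polynomials of degree at most $4$ in at most $d$ variables have at most $(Ck)^d$ patterns of positivity \cite{Warren}. Second, if two sets are at distance at least $r$, then the product of their standard Gaussian measures is at most $e^{-r^2/4}$ \cite{Maurey}.

\subsection{Properties of random Gaussian factors}\label{app:reg}
For vectors in $\R^k$ put
\[
\|y\|_\lambda=\|\lambda*y\|,\qquad\T(y,y',y'')=d^{-1/2}\sum_i\lambda_iy_iy_i'y_i''.
\]
For a unit vector $u$, let $\bar y(u)$ be $G^\top u$ with its entries clipped to $[-\ell,\ell]$. We call $G$ \emph{regular on} $V$ if, for all unit $u,u'\in V^a$, $v,v'\in V^b$ and $z\in V^c$,
\begin{gather*}
\|G^\top u-\bar y(u)\|\le C\sqrt d,\qquad\big|\|\bar y(u)\|_\lambda^2-1\big|\le\ell^5/\sqrt\kappa,\qquad|\T(\bar y(u),\bar y(v),\bar y(z))|\le\ell^5,\\
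\Big|\sum_i\lambda_i^2\bar y_i(u)\bar y_i(u')\bar y_i(v)\bar y_i(v')-\ip{u,u'}\ip{v,v'}\Big|\le\ell^5/\sqrt\kappa .
\end{gather*}

\begin{lemma}
$G$ is regular on $\R^d$ with probability at least $1-e^{-d}$.
\end{lemma}
\begin{proof}
The distance from a standard Gaussian vector to $[-\ell/2,\ell/2]^k$ is a $1$-Lipschitz function with mean at most $1$. With probability $1-e^{-2d}$, it is therefore $O(\sqrt d)$ at $G^\top u$ for all $u$ in a $\frac12$-net of the sphere. The unit ball lies in twice the convex hull of the net. This gives the first bound, and with it $\|G\|\le k$. The other three bounds concern sums of independent bounded terms, whose means are changed by at most $e^{-\Omega(\ell^2)}$ by clipping. They follow from Hoeffding's inequality, the bound $\sum_i\lambda_i^4\le1/(\kappa d)$, and a union bound over $k^{-10}$-nets, which have size $e^{O(d\ell)}$.
\end{proof}

Suppose that $G$ is regular on $V$. In each mode define
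\[
\|y\|_*=\min\{\|u\|+\|r\|/\sqrt d:\ y=G^\top u+r,\ u\in V\}.
\]
Every $y$ splits into a multiple $\bar y$ of a clipped vector and a remainder:
\begin{equation}\label{eq:split}
y=\bar y+r,\qquad\|\bar y\|_\infty\le\ell\|y\|_*,\quad\|r\|\le C\sqrt d\,\|y\|_*,\quad\|r\|_\lambda\le C\|y\|_*/\sqrt\kappa .
\end{equation}
In particular $\|G^\top u\|_\lambda=(1+\tO(\kappa^{-1/2}))\|u\|$ for $u\in V$. For vectors of three different modes,
\begin{equation}\label{eq:cubic}
|\T(y,y',y'')|\lesssim\big(\|y\|_*+\|y\|_\infty/\sqrt\kappa\big)\,\|y'\|_*\|y''\|_* .
\end{equation}
To see this, split all three vectors. Regularity bounds the term with no remainder. Cauchy--Schwarz bounds the terms with one or two remainders. The term with three is at most $\|\lambda\|_\infty\|r\|_\infty\|r'\|\|r''\|/\sqrt d$.

Next let $u,u'\in V^a$ and $v,v'\in V^b$ have norm at most $1$, and suppose that two of their four images under $G^\top$ have entries $O(K)$. Then
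\begin{equation}\label{eq:quartic}
\sum_i\lambda_i^2(G^\top u)_i(G^\top u')_i(G^\top v)_i(G^\top v')_i=\ip{u,u'}\ip{v,v'}+O(\zeta).
\end{equation}
Indeed, replace the four vectors by their clipped parts one at a time, leaving the two bounded ones for last. By \eqref{eq:split}, each replacement costs $\tO(K^2/\sqrt\kappa)$.

\paragraph{Convention:} From now on histories have dimension $O(D)$, and at most $m=5n$ further operations are made in each mode. A claim holds \emph{w.o.p.}\ if, given the initial history, the probability that it fails while $G$ is regular on the exposed space is at most $k^{O(1)}e^{-K}$. In every instance of \eqref{eq:row}, w.o.p.
\begin{equation}\label{eq:basic}
|\chi/\sqrt d-1|\le\zeta,\qquad\|P_Wg\|\le\sqrt d,\qquad\|g\|_\infty,\ \|P_{W^\perp}g\|_\infty,\ |\ip{\omega',g}|\le2\sqrt K,
\end{equation}
where $\omega'$ ranges over the directions added to $W$ so far.

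\subsection{Regeneration of randomness}
For a $d\times d$ matrix $M$, let $\mathbf w(M)_i=\lambda_i(G_i^b)^\top MG_i^c$, where $G_i$ denotes column $i$. Thus $w^a=\mathbf w(x^b\otimes x^c)$. The error in the next lemma is relative, which is what allows arbitrarily small perturbations to grow.

\begin{lemma}\label{lem:new}
Starting from a history $(V,W)$, make at most $m$ operations in each mode, reaching $V'$. W.o.p., every $M\in V'^b\otimes V'^c$ of rank at most $m$ satisfies
\[
\dist(\mathbf w(M),W^a)\ge(1-\zeta)\,\|M-P_{V^b}MP_{V^c}\|_F .
\]
\end{lemma}
\begin{proof}
Use coordinates given by an orthonormal basis of $V$ followed by the new directions, padding with independent Gaussians if there are fewer than $m$. Then $M$ has blocks $M_{00},M_{01},M_{10},M_{11}$. Normalize so that the last three have total Frobenius norm $1$. By \eqref{eq:row} and \eqref{eq:basic}, column $i$ of $G$ has coordinates $(P_VG_i,\ \mathbf g_i+\mathbf r_i)$. Here the $\mathbf g_i\sim\mathcal N(0,I_m)$ are independent given the initial history, and $\sum_i\|\mathbf r_i\|^2\le9md$.

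Let $X_i$ be the value of $\mathbf w(M)_i/\lambda_i$ when the $\mathbf r_i$ are dropped. For fixed coordinates of $M$, the $X_i$ are independent quadratic polynomials in Gaussians, with variances
\[
\sigma_i^2=\|M_{10}P_VG_i^c\|^2+\|M_{01}^\top P_VG_i^b\|^2+\|M_{11}\|_F^2 .
\]
Apply \eqref{eq:split} to the singular vectors of $M_{10}$ and $M_{01}$. This gives $\sum_i\lambda_i^2\sigma_i^2=1+\tO(\kappa^{-1/2})$. The indices with $\sigma_i>1/\zeta$ therefore have total weight $\sum\lambda_i^2\le2\zeta^2$. By \eqref{eq:split} again, they contribute only $\tO(\zeta^2)$ to $\sum_i\lambda_i^2\sigma_i^2$.

Put $A=\zeta^{-2}$ and $\mathsf N(f)^2=\sum_i\lambda_i^2\min(f_i^2,A^2)$. The function $\mathsf N$ is subadditive, and $\mathsf N(f)\le\|f\|_\lambda$. If $\sigma_i\le1/\zeta$, then for every real $z$,
\[
\E\min((X_i-z)^2,A^2)\ge(1-C\zeta^2)\sigma_i^2 .
\]
When $|\E X_i-z|\le3\sigma_i$, this follows from $\min(x^2,A^2)\ge x^2-x^4/A^2$ and hypercontractivity. Otherwise Chebyshev's inequality gives $|X_i-z|\ge1.5\sigma_i$ with probability at least $5/9$, which suffices. Hence $\E\,\mathsf N(X-\omega/\lambda)^2\ge1-\tO(\zeta^2)$ for every $\omega\in W^a$, where the division is entrywise.

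We make this bound uniform. Write $M$ as a sum of $m$ outer products, and write $\min(x^2,A^2)=\int_0^{A^2}\mathbf 1[x^2>s]\,ds$. The expressions $(X_i-\omega_i/\lambda_i)^2-s$ are polynomials of degree $4$ in $O(mD)\le d$ parameters. So they have at most $(Ck)^d$ patterns of positivity. Symmetrization and the maximal inequality for finite classes give
\[
\E\sup_{M,\omega}\big|\mathsf N^2-\E\mathsf N^2\big|\le CA^2\Big(d\ell\sum_i\lambda_i^4\Big)^{1/2}\le\zeta^4 .
\]
By the bounded differences inequality, the supremum is w.o.p.\ at most $2\zeta^4$.

Finally, restoring $\mathbf r_i$ changes $X_i$ by an amount $E_i$ with $|E_i|\le C\|\mathbf r_i\|(\sigma_i+\|\mathbf g_i\|+\|\mathbf r_i\|)$, where the norms include both modes. By Cauchy--Schwarz, $\mathsf N(E)^2\le A\sum_i\lambda_i^2|E_i|\le L^{O(1)}/\sqrt\kappa\le\zeta^4$. Subadditivity finishes the proof.
\end{proof}

Call time $t$ \emph{fresh} if $p_t\le\beta$, and \emph{flat} if $\|y_t\|_\infty\le2K$ in each mode.

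\begin{lemma}[Regeneration]\label{lem:regen}
Expose an orbit from a history $(V,W)$ up to time $2n+1$. W.o.p.\ the following hold.
\begin{enumerate}[itemsep=0pt]
\item $\dist(w_t^a,W_t^a)\ge(1-\zeta)\sqrt{1-(p_t^bp_t^c)^2}$. If $\|F^a(x_t)\|\le1+2\eta$, then
\begin{equation}\label{eq:regen}
1-(p_{t+1}^a)^2\ge(1-5\eta)\big(1-(p_t^bp_t^c)^2\big).
\end{equation}
In particular, a fresh $2$-typical time is followed by a fresh time.
\item If $\dist(x_s,V)\ge e^{-u}$ in some mode, the orbit is $2$-typical on $[s,t)$, and $t\ge s+C(u+\ell)$, then $t$ is fresh.
\item If the orbit is $2$-typical at $s$ and $\dist(w_s^a,W^a)\ge\frac14$, then $\dist(x_{s+1}^a,V^a)\ge e^{-C\ell(s+1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Apply Lemma~\ref{lem:new} from the history $(V_t,W_{t-1})$, or from $(V,W)$ if $t=0$. Take $M$ to be $x_t^b\otimes x_t^c$ plus any multiple of $x_{t-1}^b\otimes x_{t-1}^c$, which lies in $V_t^b\otimes V_t^c$. This gives the first bound. Since $GW_t\subseteq V_{t+1}$,
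\begin{equation}\label{eq:out}
\dist(F(x_t),V_{t+1})=\frac{\chi_{t+1}}{\sqrt d}\dist(w_t,W_t),
\end{equation}
and \eqref{eq:regen} follows.

2. Say the mode is $b$. Let $\xi$ be the unit vector along $P_{V^\perp}x_s^b$. Let $\xi'$ be the unit vector along the part of $x_s^c$ orthogonal to $x_0^c,\dots,x_{s-1}^c$. Then $\xi\otimes\xi'$ is orthogonal to $V^b\otimes V^c$, and for all scalars $z_j$,
\[
\Big\langle\xi\otimes\xi',\ x_s^b\otimes x_s^c-\sum_{j<s}z_j\,x_j^b\otimes x_j^c\Big\rangle\ge e^{-u}/8 .
\]
Lemma~\ref{lem:new}, applied from $(V,W)$, and \eqref{eq:out} give $1-(p_{s+1}^a)^2\ge e^{-2u}/100$. The same holds in mode $c$. Then \eqref{eq:regen} gives $1-p_{s+2}^2\ge e^{-2u}/200$. From there, $1-p^2$ grows by a factor $1.4$ per step until it exceeds $\frac12$. After that, $p_{j+1}^2\le p_j^4+5\eta$ brings $p$ below $\beta$ in $O(\ell)$ steps.

3. List the directions $\omega_j,v_j$ created by applying $w_0,\dots,w_s$. The matrix $(\ip{v_i,G\omega_j})$ is triangular and has size at most $s+1$. Its diagonal entries are $\chi_j\ge1$, and all its entries are at most $k$ in absolute value. So its least singular value is at least $e^{-O(\ell(s+1))}$. Now use $P_{V^\perp}Gw_s=P_{V^\perp}GP_{W^\perp}w_s$.
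\end{proof}

\subsection{Form of iterative updates}
At a flat and fresh time, \eqref{eq:quartic} gives $\|w_t\|=1+O(\zeta)$. Lemma~\ref{lem:regen} and \eqref{eq:out} then give
\begin{equation}\label{eq:wfresh}
\|P_{W_t}w_t\|=O(\beta^2),\qquad\dist(F(x_t),V_{t+1})=1+O(\beta^4).
\end{equation}
A \emph{test vector} at time $t$ has the form $z=G^\top u+\sqrt d\,\omega$, where $u\in V_{t+1}$ and $\omega\in W_t$ have norm $O(1)$.

\begin{lemma}\label{lem:step}
W.o.p.\ the following holds whenever $t-1$ and $t$ are flat and fresh. For test vectors $z,z'$ of modes $a,c$, with first parts $u,u'$,
\begin{align}
\T(z,y_t^b,z')&=\ip{u,x_{t-1}^a}\ip{u',x_{t-1}^c}+\tO(\beta),\label{eq:jac}\\
\T(z,y_t^b,y_t^c)&=\ip{u,x_{t-1}^a}\big(\ip{x_t^b,x_{t-1}^b}+\ip{x_t^c,x_{t-1}^c}\big)+\tO(\beta^2).\label{eq:mean}
\end{align}
If $t-2$ is also flat and fresh, then $\|F(x_t)\|=1+\tO(\beta^4)$. From the empty history this also holds for $t=0,1$, with the conditions on negative times omitted.
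\end{lemma}
\begin{proof}
By \eqref{eq:row}, and by \eqref{eq:wfresh} at time $t-1$,
\[
y_t=\nu\tilde g+o+e,\qquad\tilde g=P_{W_t^\perp}g_t,\quad o=\sqrt d\,w_{t-1},\quad e=G^\top P_{V_t}x_t+\sqrt d\,\omega' .
\]
Here $0\le\nu\le1$, $\omega'\in W_t$ and $\|\omega'\|=O(\beta^2)$. Both $o$ and $e$ are test vectors, and $\|e\|_*=O(\beta)$. Also $\|o\|_\infty\le4K^2/\sqrt\kappa$, so $\|e\|_\infty=O(K)$.

We first show that $\T(z,\tilde g^b,z')=O(\zeta)$ for all test vectors. Those of modes $a$ and $c$ are independent of $g_t^b$. By bilinearity it is enough to treat nets of size $e^{O(D)}$. Split $z$ and $z'$ as in \eqref{eq:split}. The term containing both remainders is $O(\|\tilde g\|_\infty/\sqrt\kappa)$. The rest is Gaussian with standard deviation $\tO(d^{-1/2})$. So w.o.p.\ it is $\tO(\sqrt{(D+K)/d})\le\zeta$ on the nets.

Next, by \eqref{eq:quartic} and $\|\sqrt d\,\omega\|_\lambda=O(\kappa^{-1/2})$,
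\begin{equation}\label{eq:ons}
\T(z,o^b,z')=\sum_i\lambda_i^2z_iz_i'(y^a_{t-1})_i(y^c_{t-1})_i=\ip{u,x_{t-1}^a}\ip{u',x_{t-1}^c}+O(\zeta).
\end{equation}
By \eqref{eq:cubic}, $\T(z,e^b,z')=\tO(\beta)$. These three estimates prove \eqref{eq:jac}.

For \eqref{eq:mean}, remove $\tilde g^b$ and then $\tilde g^c$, at cost $O(\zeta)$. What remains is
\[
\T(z,o^b,o^c+e^c)+\T(z,e^b,o^c)+\T(z,e^b,e^c).
\]
Evaluate the first two terms by \eqref{eq:ons}, using $x_{t-1}\in V_t$. The third is $\tO(\beta^2)$ by \eqref{eq:cubic}.

For $z=G^\top u$, the left side of \eqref{eq:mean} is $\ip{u,F^a(x_t)}$. Using this at time $t-1$ with $u=x_{t-1}$ gives $\ip{x_{t-1},x_t}=\tO(\beta^2)$. Using it at time $t$ then gives $\|P_{V_{t+1}}F(x_t)\|=\tO(\beta^2)$, and \eqref{eq:wfresh} gives the claim on $\|F(x_t)\|$. From the empty history, the same proof applies at $t=0$ with $o=e=0$ and $x_{-1}=0$.
\end{proof}

\subsection{Forgetting the history}
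Errors of size $\beta$ are much larger than the correlations we need to control. The next lemma removes them. Put $h=\sqrt{K/d}$, and let $J\le\ell$ be the least integer with $\delta^{J+5}\le h$. Call $[s,s+j]$ \emph{clean} if all its times are flat and fresh, and $s+j+1$ is fresh.

\begin{lemma}\label{lem:forget}
Fix a unit vector $\omega$ in the initial space $W$. W.o.p., whenever $[s,s+J]$ is clean,
\[
\|y_{s+J+1}\|_\infty\le K/2\qquad\text{and}\qquad|\ip{\omega,w_{s+J}}|\le\delta^3h .
\]
\end{lemma}
\begin{proof}
We also prove, by induction on $j<J$, that w.o.p.\ every clean $[s,s+j]$ with $s\ge1$ satisfies
\begin{equation}\label{eq:lag}
|\ip{v_s,F(x_{s+j})}|\le\delta^{j+2},\qquad|\ip{\omega_s,w_{s+j}}|\le\delta^{j+2}.
\end{equation}
For $j\le1$ this follows from freshness and \eqref{eq:wfresh}. Let $2\le j\le J$, and work on the event that \eqref{eq:lag} holds for all smaller $j$. Shift time so that the window is $[0,j]$. Condition on the history at time $0$, and now call it $(V,W)$. It contains $x_0$ and the vectors being tested. Let $Z$ be the restriction of $G^\top$ to $V$, and put $P=P_{W^\perp}$.

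\emph{Step 1: a recursion with few parameters.} For $1\le t\le j+1$, write
\[
F(x_{t-1})=f_t+\sum_{s=1}^t\alpha_{ts}v_s,\qquad f_t=Z^\top w_{t-1}/\sqrt d,\qquad Pw_{t-1}=\sum_{s=1}^t\alpha'_{ts}\omega_s .
\]
By \eqref{eq:row}, $G^\top v_t=Pg_t+\sqrt d\sum_{s\le t}\alpha''_{ts}\omega_s$, where $\sqrt d\,\alpha''_{ts}=\chi_t\mathbf 1[s=t]-\ip{\omega_s,g_t}$. The three triangular matrices $\alpha,\alpha',\alpha''$ have diagonal entries $1+o(1)$. By \eqref{eq:lag} and \eqref{eq:basic}, their other entries are at most $\delta^{t-s+1}$. So they and their inverses have size $O(1)$ in the submultiplicative norm $\max_t\sum_s|\alpha_{ts}|\delta^{s-t}$. Eliminating $v_s$ and $\omega_s$ gives
\begin{equation}\label{eq:rec}
y_t=c_tZf_t+\sum_{s=1}^t\phi_{ts}Pg_s+\sqrt d\sum_{s=1}^t\psi_{ts}Pw_{s-1},\qquad|c_t|\le2,\quad|\phi_{ts}|,|\psi_{ts}|\le C\delta^{t-s}.
\end{equation}
Divide the range of the scalars $(c,\phi,\psi)$ into $e^{O(\ell^3)}$ cells of diameter $k^{-10}$.

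\emph{Step 2: sign symmetry.} Let $\varphi$ be one of the quantities to be bounded, or its negative, and let $b$ be the claimed bound. For $\|y_{J+1}\|_\infty$, we treat one coordinate at a time. Let $\sigma$ change the sign of two modes, one of which is the mode of $\varphi$. Applying $\sigma$ to all of $g,f,y,w$ preserves \eqref{eq:rec} with the same scalars. It also preserves the formulas for $f_t$ and $w_t$, and it negates $\varphi$.

Fix a cell. Let $\Omega$ be the set of values of $g=(g_1,\dots,g_{j+1})$ that occur in some realization with the following properties: the window is clean, regularity and all the estimates above hold, the scalars lie in the cell, and $\varphi>b$. We show that $\Omega$ and $\sigma\Omega$ are at distance at least $4\sqrt K$. Their closures have equal Gaussian measure, so each then has measure at most $e^{-2K}$. A union bound over cells, windows and tested quantities completes the proof.

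Suppose instead that $g,g'\in\Omega$ and $\|g-\sigma g'\|\le4\sqrt K$. Let hats denote the realization for $g$ minus the $\sigma$-image of the realization for $g'$. Unmarked quantities refer to the first realization. We have $\hat\varphi>2b$, and we will contradict this.

\emph{Step 3: equations for the differences.} By \eqref{eq:rec},
\[
\hat y_t=c_tZ\hat f_t+\sqrt d\,r_t,\qquad r_t=\sum_{s=0}^{t-1}\psi_{t,s+1}P\hat w_s+O(h),
\]
where $O(h)$ denotes a vector of that norm. For $1\le t\le j$ we have $\hat w_t=B_t\hat f_t+q_t$, where
\begin{align*}
(B_tf)^a&=\lambda*\big(c_t^c\,y_t^b*Z^cf^c+c_t^b\,y_t^c*Z^bf^b\big),\\
q_t^a&=\sqrt d\,\lambda*(y_t^b*r_t^c+y_t^c*r_t^b)-\lambda*\hat y_t^b*\hat y_t^c .
\end{align*}
The initial difference $\hat w_0^a$ is either $0$ or $2\lambda*y_0^b*Z^cx_0^c$. So it has the same form, with bounded scalars, $\|\hat f_0\|=O(1)$ and $q_0=0$. For $t\le j$ and unit $u,f$ we claim that
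\begin{equation}\label{eq:ops}
\begin{gathered}
\|B_t\|\lesssim1\ \ (t\ge0),\qquad\|P_WB_t\|\lesssim\beta\ \ (t\ge1),\qquad\|Z^\top B_t\|/\sqrt d\lesssim\beta\ \ (t\ge2),\\
|\ip{\lambda*y_t^b*Z^au,\ (PB_sf)^c}|\lesssim\beta\quad(0\le s<t).
\end{gathered}
\end{equation}
The first bound holds because \eqref{eq:cubic} gives $\|\lambda*y_t^b*Z^au\|\lesssim1$. The next two follow, term by term, from \eqref{eq:jac}. For the last, the second bound lets us drop $P$. By \eqref{eq:quartic}, what remains is $O(\zeta)$ plus a bounded combination of $\ip{x_t^b,x_s^b}\ip{u,f^a}$ and $\ip{x_t^b,f^b}\ip{u,x_s^a}$. Both are $O(\beta)$, since $t$ is fresh.

Both realizations are fresh, so $\|\hat f_t\|=O(\beta)$ for $t\ge1$. Also $\|r_t\|=O(1)$. Hence $\|\hat y_t\|_\lambda=O(\beta)$, and $\|\hat y_t\|_\infty\le4K$ for $1\le t\le j$. Splitting $Zu$ by \eqref{eq:split} gives $\|\lambda*\hat y_t*Zu\|\lesssim\beta$ for unit $u$. It follows that
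\begin{equation}\label{eq:q}
\|q_t\|\lesssim\beta(\|\hat f_t\|+\|r_t\|),\qquad|\T(Z^au,\hat y_t^b,\hat y_t^c)|\lesssim\beta(\|\hat f_t\|+\|r_t\|).
\end{equation}
For the second estimate, expand $\hat y_t^c$. Use \eqref{eq:cubic} for its part $Z\hat f_t$, and the preceding bound for its part $\sqrt d\,r_t$. Now substitute into $\hat f_{t+1}=Z^\top\hat w_t/\sqrt d$. For $2\le t\le j$, \eqref{eq:ops} and \eqref{eq:q} give
\begin{equation}\label{eq:f}
\|\hat f_{t+1}\|\lesssim\beta(\|\hat f_t\|+\|r_t\|)+\sum_{s<t}\delta^{t-1-s}\big(\beta\|\hat f_s\|+\|q_s\|\big)+h .
\end{equation}

\emph{Step 4: solving the recursion.} Put $E_t=\delta^t+h/\delta^4$. Let $f^*,r^*,q^*$ be the maxima over $t\ge1$ of $\|\hat f_t\|/E_t$, $\|r_t\|/E_t$ and $\|q_t\|/E_t$. Note that $\delta^{t-s}E_s\le E_t$ for $s\le t$, and that $\hat f_1,\hat f_2$ are $O(\beta)$. The formula for $r_t$, \eqref{eq:q} and \eqref{eq:f} give
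\[
r^*\lesssim\frac{1+f^*+q^*}{\delta},\qquad q^*\lesssim\beta(f^*+r^*),\qquad f^*\lesssim\delta^4+\frac{\beta(1+f^*+r^*)+q^*}{\delta^2}.
\]
Since $\beta=\delta^{10}$, we get $f^*\lesssim\delta^4$, $r^*\lesssim1/\delta$ and $q^*\lesssim\delta^9$. The rows of $Z$ have norm $O(\sqrt d)$ by \eqref{eq:split}. Therefore
\[
\|\hat f_{j+1}\|\lesssim\delta^{j+5}+h,\qquad\|P_W\hat w_j\|\lesssim\delta^{j+9}+\delta^5h,\qquad\|\hat y_{j+1}\|_\infty\lesssim\sqrt d\,(\delta^j+h/\delta^5).
\]
For $j<J$ the first two are $\tO(\delta^{j+5})$. For $j=J$ the last two are $\tO(\delta^4h)$ and $\tO(\sqrt K/\delta^5)$. In every case $\hat\varphi<2b$, which is the desired contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:two}}
We expose the same two orbits in several different orders, and intersect the resulting events. There are $O(n)$ orders, so the total failure probability is at most $e^{-K/2}$.

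\paragraph{Typicality:} Expose one orbit alone. In case (a), parts 3 and 2 of Lemma~\ref{lem:regen}, with $u=O(\ell L^2)$, show that all times in $[n/2,n+1]$ are fresh. Now proceed by induction on $t\ge n+1$. Lemma~\ref{lem:forget} gives $\|y_t\|_\infty\le K/2$. Lemma~\ref{lem:step} then gives $|\|F(x_t)\|-1|\le\eta/2$. Freshness implies the third typicality condition, and \eqref{eq:regen} makes $t+1$ fresh.

In case (b), the same induction starts from $p_0=0$. Only the bound on $\|y_t\|_\infty$ for $t\le J$ needs a separate argument. The elimination that led to \eqref{eq:rec}, started from the empty history, writes $y_t$ as a combination of $g_0,\dots,g_t$ and $\sqrt d\,w_0,\dots,\sqrt d\,w_{t-1}$. Its coefficients are $O(1)$, because by freshness the triangular matrices are within $O(J\beta)$ of the identity. Hence $\|y_t\|_\infty\le CJ(\sqrt K+K^2/\sqrt\kappa)\le K/2$. This proves (i).

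\paragraph{Expansion:} Put $U_t=V+\spn(x_s,x_s':s<t)$ and $\bar p_t=\max\|P_{U_t}x_t'\|$, the maximum being over the modes. In case (b), open both starts. Then $\bar p_0=0$.

In case (a), expose $x$ up to time $n$, and then $x'$ up to time $n$. We may assume $\Delta_n\le2\Lambda^{-2}$. By the first part of the proof, $x_n'$ then has projection $O(\beta)$ both on $V_n=V+\spn(x_s:s<n)$ and on the span of its own past. Repeat the argument for part 2 of Lemma~\ref{lem:regen} from the history $(V_n,W_{n-1})$. Here $\xi$ is orthogonal to $V_n$, and $\xi'$ is orthogonal to the past of $x'$. This shows that $w_n'$ has distance $1-O(\beta^2)$ from $W+\spn(w_s,w_s':s<n)$. Hence $\bar p_{n+1}=O(\beta)$.

In both cases, continue by applying $w_t'$ and then $w_t$ at each step. The proof of \eqref{eq:regen} applies with $U_t$ in place of $V_t$. So $\bar p_t=O(\beta)$ for all $t\ge t_0$.

Let $t$ be as in (ii). Write $x_t'=x_t+\varepsilon$ and $\varsigma^2=\|\varepsilon^b\|^2+\|\varepsilon^c\|^2$. For any scalar $z$, put
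\[
M=x_t^b\otimes x_t^c-z\,x_t'^b\otimes x_t'^c=(1-z)\,x_t^b\otimes x_t^c-z\big(x_t^b\otimes\varepsilon^c+\varepsilon^b\otimes x_t^c+\varepsilon^b\otimes\varepsilon^c\big).
\]
In each mode $\ip{x_t,\varepsilon}=-\|\varepsilon\|^2/2$. Therefore
\[
\|M\|_F^2=(1+O(\varsigma))\big((1-z)^2+z^2\varsigma^2\big)\ge(1-O(\varsigma))\,\varsigma^2 .
\]
Since $\|P_{U_t}x_t\|=O(\beta)$ and $\varsigma\le\beta$, the projection of $M$ on $U_t^b\otimes U_t^c$ has norm $O(\beta)\|M\|_F$. Apply Lemma~\ref{lem:new} from the history whose first space is $U_t$, and then use \eqref{eq:out}. This gives
\begin{equation}\label{eq:sep}
\dist\big(x_{t+1}^a,\ U_{t+1}^a+\spn(x_{t+1}'^a)\big)\ge(1-O(\beta))\,\varsigma .
\end{equation}
Squaring and summing over the modes yields $\Delta_{t+1}^2\ge(2-O(\beta))\Delta_t^2$. This proves (ii).

\paragraph{Decorrelation:} Fix $t$ as in (iii). Follow the joint exposure until time $t+1$, and then continue with $x'$ alone. As above, the later iterates of $x'$ are within $O(\beta)$ of orthonormal vectors that are orthogonal to $U_{t+2}$. Since $\beta\sqrt n=o(1)$, adding them to the subspace in \eqref{eq:sep} reduces the distance by at most a factor $2$. So in some mode, $x_{t+1}$ has distance at least $\Delta_t/4\ge e^{-O(\ell)}$ from $V+\spn(x_0',\dots,x_{2n+1}')$.

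Now change the order. Expose all of $x'$ first, regard the result as the initial history, and then expose $x$. By (i) and part 2 of Lemma~\ref{lem:regen}, all times from $t+O(\ell)$ on are fresh. The vector $w_s'$ belongs to the initial space $W$ of this exposure. So for $s\ge t+L$, Lemma~\ref{lem:forget} gives
\[
|\ip{w_s,w_s'}|\le2\delta^3h=O(L^{-3/2})/\sqrt D .
\]
This proves (iii). \qed

\section{Additional Arguments for the Spiked Model}
We prove Theorem~\ref{thm:pca}. Constants may now depend on $p$. There is one mode. Put $q=p-1$ and $k=d^q$, view $G$ as a $d\times k$ matrix, and set
\[
w=x^{\otimes q},\qquad y=\sqrt d\,\ip{v,x},\qquad F(x)=\mu\ip{v,x}^qv+Gw/\sqrt d .
\]
At a flat time, the first term of $F$ has norm at most $d^{-1/2}$.

\paragraph{Histories:} A history now reveals $G$ on $W$ only. The space $V$ is spanned by $v$ and the exposed iterates, so $GW\subseteq V$ and $W\subseteq V^{\otimes q}$. Applying $w$ reveals a standard Gaussian vector $G\omega\in\R^d$. Equation \eqref{eq:out} holds with $\chi=\|P_{V^\perp}G\omega\|$.

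Call a history regular if $\|GP_W\|\le L^6\sqrt d$. In the basis of the $\omega$'s, $GP_W$ is a standard Gaussian matrix with at most $d$ columns. So for a fixed rounded curve and sequence of pairs, regularity fails with probability at most $e^{-dL^{12}/4}$. This is small enough for the union bound in Lemma~\ref{lem:ext}. The Lipschitz bounds need only $\|G\|\le k$, which holds with probability $1-e^{-d}$.

The empty history has $V=\spn(v)$. In case (b) we also assume $|y_0|\le K/2$ for both starts, so that time $0$ is fresh. This holds on the whole random initial curve with probability $1-e^{-K}$. With these conventions, Appendix~\ref{app:ind} and the proof of Theorem~\ref{thm:main} apply unchanged. It remains to prove Proposition~\ref{prop:two}.

\paragraph{Regeneration and expansion:} Lemma~\ref{lem:new} is replaced by $\dist(M,W)\ge\|M-P_V^{\otimes q}M\|$, which is immediate from $W\subseteq V^{\otimes q}$. Lemma~\ref{lem:regen} follows as before, with $p_t^{2q}\le p_t^4$ in \eqref{eq:regen} and with the test tensor $\xi\otimes\xi'\otimes x_s^{\otimes(q-2)}$. The proof of (ii) is the same, with $\varsigma^2=q\Delta_t^2\ge2\Delta_t^2$.

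\paragraph{Forgetting:} Let $e_t=\|P_{W_t}w_t\|$. At a flat and fresh time $e_t\le\beta^2$, and w.o.p.
\begin{equation}\label{eq:pcastep}
F(x_t)=m_t+\big(1+O(e_t^2+h)\big)\,\xi,\qquad\|m_t\|\le L^6e_t+d^{-1/2}.
\end{equation}
Here $\xi$ is uniform on the sphere and independent of $m_t$ and $W_{t+1}$.

For $j\ge1$ we have $\|\E\xi^{\otimes j}\|^2=\E\ip{\xi,\xi'}^j\le1/d$, where $\xi'$ is an independent copy. The Poincar\'e inequality on the sphere then gives $\E\ip{Q,\xi^{\otimes j}}^2\le C/d$ for every unit tensor $Q$. Applying this to the gradient, and using the Poincar\'e inequality again, gives $\operatorname{Var}\ip{Q,\xi^{\otimes q}}\le C/d^2$. Summing over a basis of $W_{t+1}$, we get
\[
\E\|P_{W_{t+1}}\xi^{\otimes q}\|^2\le\frac Cd,\qquad\E\|P_{W_{t+1}}(m_t\otimes\xi^{\otimes(q-1)})\|^2\le\frac{CD}{d}\|m_t\|^2 .
\]
Both norms are Lipschitz functions of $\xi$, so they concentrate. Expanding $F(x_t)^{\otimes q}$ shows that w.o.p.
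\[
e_{t+1}\le C\big(h+\zeta\|m_t\|+\|m_t\|^2\big)\le Ch+e_t/2 .
\]
Thus $e_t=O(h)$ after $O(\ell)$ flat and fresh steps. From the empty history this holds at once, since $e_0=0$.

Equation \eqref{eq:pcastep} now gives $\|F(x_t)\|=1+O(L^6h)$. It also gives, w.o.p., $|\ip{u,x_{t+1}}|=O(L^6h)\le K/(2\sqrt d)$ for any unit vector $u$ fixed by the initial history. These bounds replace Lemmas~\ref{lem:step} and~\ref{lem:forget}. Taking $u=v$ proves (i). In the final exposure, taking $u=x_s'$ gives $|\ip{w_s,w_s'}|\le K^2/d\le1/(20\sqrt D)$, which proves (iii). \qed

\end{document}
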